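\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Zlin}{\mathcal{Z}_{\mathit{lin}}}
\newcommand{\query}[2]{\langle{#1}\,|\,{#2}\rangle}
\newcommand{\Set}[1]{\mathit{Set}({#1})}
\newcommand{\Loop}[1]{\mathrm{LOOP}({#1})}

\begin{document}

\title{Looping Queries of One Binary Rule over the Integers: a Dichotomy for
the Presburger Extensions of Linear Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A query to a constraint logic program can loop although none of its ground
instances does. We ask whether a single binary rule over the integers has some
looping query or, equivalently, whether an integer loop has runs of every
finite length. For linear constraints we prove that this problem is decidable
and PSPACE-complete, whereas the existence of an infinite run was recently
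shown undecidable. The proof yields a correct and complete criterion: one
computes a lattice of neutral directions, and some query loops if and only if
some run of positive length returns to its starting point modulo this lattice.
We also classify all the constraint domains obtained by adding finitely many
Presburger-definable relations to linear integer arithmetic. If each relation
recedes in the same directions from all of its points, the criterion and the
complexity are unchanged. In every other case the problem is undecidable.
\end{abstract}


\section{Introduction}

The static analysis of termination in logic programming rests largely on
binary rules, because a program and its binary unfoldings have the same
termination behavior~\cite{CT99}. The basic task of a non-termination analyzer
is then to take one recursive rule
$p(\tilde{X})\leftarrow c\diamond p(\tilde{Y})$ and to find a query that loops
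with respect to it, if there is one.

Payet and Mesnard~\cite{PM05,PM09} gave a sufficient condition that applies in
any constraint domain. It compares the body of the rule with its head after
setting aside some argument positions, which are described by a
\emph{derivation neutral filter}. They close~\cite{PM05} by observing that, for
constraints, they have no way of computing a useful filter, and they propose to
look for conditions on the constraint domain that would provide one. Behind
this lies a more basic question: over which domains can the task above be
solved completely, by any method?

We answer this question for linear integer arithmetic and for all its
extensions by finitely many Presburger-definable relations. A binary rule with
linear constraints is what program analysts call a single-path
linear-constraint loop~\cite{BGOW25}. The existence of an infinite run of such
a loop is now known to be decidable over the reals and the
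rationals~\cite{KOW26} and undecidable over the integers~\cite{Und1,Und2}. An
infinite derivation, however, only requires each of its finite prefixes to be
satisfiable. So a rule has a looping query exactly when it has runs of every
finite length. The complementary property is called bounded termination, or
constant runtime. Over the integers, the best result we know of is due to
Frohn, Giesl, Giesl and Lommen~\cite{FGGL26}, who decide it for deterministic
linear loops with eigenvalues in $\{-1,0,1\}$.

We prove that the problem is decidable, and PSPACE-complete, for all rules with
linear integer constraints. There is no restriction on the arity, the
eigenvalues or the non-determinism. The idea of ignoring a neutral part of a
query comes from~\cite{PM05}. It becomes complete when the neutral part is a
suitable lattice instead of a set of positions, and this lattice can be
computed from the rule. The argument needs only one property of the
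constraints, which we call \emph{uniformity}. Disequalities and congruences have
it; absolute values, maxima and reified comparisons do not. We show that adding
any one non-uniform Presburger relation to linear arithmetic makes the problem
undecidable. So does allowing a second rule.

Section~\ref{sec-prelim} fixes the setting. Section~\ref{sec-uniform}
introduces uniformity and states the dichotomy. The criterion and the algorithm
are developed in Sect.~\ref{sec-lattice} and the lower bounds in
Sect.~\ref{sec-lower}. Section~\ref{sec-earlier} relates the results and their
ingredients to previous work.


\section{Preliminaries}\label{sec-prelim}

We write $[1,m]$ for $\{1,\dots,m\}$. Inequalities between vectors, strict or
not, are meant in every entry. The norm $\|\cdot\|$ of a vector or a matrix is
the sum of the absolute values of its entries. Numbers are written in binary,
and \emph{size} means bit size.

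\subsection{Constraint Domains}

A \emph{Presburger relation} is a subset of some $\Z^k$ that is first-order
definable in $(\Z,+,\leq,0,1)$.

\begin{definition}[Presburger Domain]
  A \emph{Presburger domain} $\mathcal{C}$ is a constraint domain whose values
  are the integers, whose terms are the affine expressions with integer
  coefficients, and which has finitely many predicate symbols, including $=$
  and $\leq$, each interpreted as a Presburger relation. The domain that has
  only $=$ and $\leq$ is denoted by $\Zlin$.
\end{definition}

A \emph{constraint} is a finite conjunction of atomic formulas of
$\mathcal{C}$. As in~\cite{PM05}, the solver is complete: it accepts exactly
the satisfiable constraints. By quantifier elimination (see~\cite{Haase18}), we
fix for each relation of $\mathcal{C}$ a defining Boolean combination of
inequalities $\ell(u)\geq\alpha$ and congruences
$\ell(u)\equiv\alpha\pmod{\mu}$, where $\ell$ ranges over integer linear forms.
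The \emph{modulus} $\mu\geq1$ is chosen common to all the relations. For
$\Zlin$ we take $\mu=1$.

\subsection{Operational Semantics}

We consider recursive binary rules
$r:=p(\tilde{X})\leftarrow c\diamond p(\tilde{Y})$, where $c$ is a constraint
and $\tilde{X}$, $\tilde{Y}$ are disjoint sequences of $n$ distinct variables.
The other variables of $c$ are \emph{local}. A \emph{query} is a pair
$S:=\query{p(\tilde{t})}{c_0}$ of an atom and a constraint, and
$\Set{S}\subseteq\Z^n$ is the set of values of $\tilde{t}$ under the solutions
of $c_0$. Given a fresh variant
$p(\tilde{X}')\leftarrow c'\diamond p(\tilde{Y}')$ of $r$, a derivation step
leads from $S$ to
$\query{p(\tilde{Y}')}{\tilde{X}'=\tilde{t}\land c'\land c_0}$, provided that
this last constraint is satisfiable. A query \emph{loops} if it has an infinite
derivation.

\begin{definition}[Looping Problem]
  $\Loop{\mathcal{C}}$ is the following problem: given one binary rule $r$ over
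  $\mathcal{C}$, does some query loop with respect to $\{r\}$?
\end{definition}

Let $R\subseteq\Z^{2n}$ be the set of values of $(\tilde{X},\tilde{Y})$ under
the solutions of $c$. Its elements are the \emph{transitions} of $r$. A
\emph{run of length $N$} is a sequence $x_0,\dots,x_N$ with
$(x_t,x_{t+1})\in R$ for $0\leq t<N$.

\begin{lemma}\label{lem-runs}
  A query $S$ loops with respect to $\{r\}$ if and only if, for every $N$, some
  run of length $N$ starts in $\Set{S}$. In particular, $r$ has a looping query
  if and only if it has runs of every length.
\end{lemma}
\begin{proof}
  With a single rule, the derivation of $S$ is unique up to renaming. Its $N$th
  step exists if and only if the constraint accumulated in $N$ steps is
  satisfiable, and this constraint describes the runs of length $N$ from
  $\Set{S}$. For the last claim, take
  $S:=\query{p(\tilde{X})}{\mathit{true}}$. \qed
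\end{proof}

\begin{example}\label{ex-one}
  Let $r_1:=p(X)\leftarrow X\geq1\land 2Y=3X\diamond p(Y)$. A run of length $N$
  starts at $2^N$, so $\query{p(X)}{\mathit{true}}$ loops. No ground query
  loops, since each step removes a factor $2$.
\end{example}

\begin{example}\label{ex-two}
  Let $r_2$ be the rule
  \[p(X_1,X_2)\leftarrow X_1\geq0\land Y_1=X_2\land Y_2=2X_2-3X_1+1
  \diamond p(Y_1,Y_2)\;.\]
  Over the reals it has the fixed point $(1/2,1/2)$. Over the integers, the
  successive values $u_t$ of the first argument satisfy
  $u_{t+2}-2u_{t+1}+3u_t=1$. As $(z^2-2z+3)(z^2+2z+3)=z^4+2z^2+9$, they also
  satisfy $u_{t+4}+2u_{t+2}+9u_t=6$. Away from the end of a run this forces
  $u_t=0$, which contradicts the recurrence if the run is long. So no query
  loops.
\end{example}

\subsection{Classical Results}

Besides the polynomial-time solvability of rational linear equations and
inequalities~\cite{Sch86}, we use the following facts.
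\begin{itemize}
\item A Presburger relation is a finite union of sets $a+\N P$, where $\N P$
  is the additive monoid generated by a finite set $P$ of integer
  vectors~\cite{GS66}.
\item The existential theory of Presburger arithmetic is in NP
  (see~\cite{Haase18}), and that of the real field is in
  PSPACE~\cite{Canny88}.
\item (Gordan, see~\cite{Sch86}.) For a matrix $H$ over an ordered field,
  either $Hv=0$ for some non-zero $v\geq0$, or $wH>0$ for some row vector $w$.
\item (P\'olya, see~\cite{HLP52}.) If a real polynomial $f(z)$ is positive on
  $(0,\infty)$, then $(1+z)^Df(z)$ has non-negative coefficients for all large
  $D$.
\item (Hooper~\cite{Hooper66}.) It is undecidable whether a deterministic
  Turing machine is \emph{immortal}, that is, has an infinite computation from
  some configuration. The tape may contain infinitely many non-blank symbols.
\end{itemize}


\section{Uniform Constraints}\label{sec-uniform}

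\subsection{A Condition on the Constraint Domain}

A convex polyhedron has the same recession directions at all of its points. We
require the integer counterpart of this property.

\begin{definition}[Uniform]
  A Presburger relation $\rho\subseteq\Z^k$ \emph{recedes from $a\in\rho$ along
  $d\in\Z^k$} if $a+jd\in\rho$ for infinitely many $j\in\N$. It is
  \emph{uniform} if, for each $d$, it recedes along $d$ either from all of its
  points or from none. A Presburger domain is \emph{uniform} if all its
  relations are.
\end{definition}

\begin{example}
  The relations $=$, $\leq$ and $\neq$, congruence modulo a constant, and all
  finite relations are uniform. In particular, $\Zlin$ is uniform. The
  following relations are not.
  \begin{itemize}
  \item $Y=|X|$ recedes along $(1,1)$ from $(0,0)$ but not from $(-1,1)$.
  \item $Z=\max(X,Y)$ recedes along $(1,0,1)$ from $(0,0,0)$ but not from
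    $(0,1,1)$.
  \item The reified comparison $(X\geq0\land Y=1)\lor(X<0\land Y=0)$ recedes
    along $(1,0)$ from $(0,1)$ but not from $(-1,0)$.
  \end{itemize}
\end{example}

Our main result is that this condition marks the limit of decidability.

\begin{theorem}[Dichotomy]\label{thm-main}
  Let $\mathcal{C}$ be a Presburger domain. If $\mathcal{C}$ is uniform, then
  $\Loop{\mathcal{C}}$ is PSPACE-complete. Otherwise, $\Loop{\mathcal{C}}$ is
  undecidable. One can decide from the definitions of the relations of
  $\mathcal{C}$ which case holds.
\end{theorem}

The theorem follows from Lemma~\ref{lem-ray} and
Propositions~\ref{prop-upper}, \ref{prop-hard} and~\ref{prop-undec}.

\subsection{The Cone of a Uniform Relation}

We write $\rho[a,d]$ if $a+j\mu d\in\rho$ for all large $j$. Consider the
formula that defines $\rho$ along the ray $a+j\mu d$. Each congruence keeps the
truth value that it has at $a$. An inequality $\ell(u)\geq\alpha$ is eventually
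true if $\ell(d)>0$, is eventually false if $\ell(d)<0$, and keeps its truth
value at $a$ if $\ell(d)=0$. Hence $\rho[a,d]$ holds as soon as
$a+j\mu d\in\rho$ for infinitely many $j\in\N$. Moreover, $\rho[a,d]$ is
expressed by a Presburger formula in $(a,d)$, and it does not change when $d$
is multiplied by a positive integer.

\begin{lemma}\label{lem-ray}
  A Presburger relation $\rho$ is uniform if and only if, for each $d$, the
  truth value of $\rho[a,d]$ is the same for all $a\in\rho$. Consequently,
  uniformity is decidable.
\end{lemma}
\begin{proof}
  The condition is necessary because $\rho[a,d]$ says that $\rho$ recedes from
  $a$ along $\mu d$. Suppose that it holds and that $\rho$ recedes from $a$
  along $d$. Infinitely many $j$ with $a+jd\in\rho$ lie in one class modulo
  $\mu$. If $j_0$ is one of them, then $\rho[a+j_0d,d]$ holds. So $\rho[a',d]$
  holds for all $a'\in\rho$, and $\rho$ recedes along $d$ from each of them.
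  Finally, the condition is a Presburger sentence. \qed
\end{proof}

\begin{lemma}\label{lem-cone}
  For each uniform relation $\rho$ there are an integer matrix $G$ and an
  integer vector $b$ such that:
  \begin{itemize}
  \item {\bf(C1)} $Ga+b\geq0$ for all $a\in\rho$;
  \item {\bf(C2)} $\rho[a,d]$ holds for all $a\in\rho$ and all integer $d$ with
    $Gd\geq0$.
  \end{itemize}
\end{lemma}
\begin{proof}
  We may assume that $\rho\subseteq\Z^k$ is not empty. Write
  $\rho=\bigcup_i(a_i+\N P_i)$, let $C_i$ be the real cone generated by $P_i$,
  and let $C:=\bigcup_iC_i$. Let $D$ be the set of $d\in\Z^k$ such that
  $\rho[a,d]$ holds for some, hence all, $a\in\rho$.

  We have $D=C\cap\Z^k$. Indeed, if $d\in C_i\cap\Z^k$, then a positive
  multiple of $d$ is in $\N P_i$, so $\rho[a_i,d]$ holds. Conversely, if
  $\rho[a,d]$ holds, then infinitely many points $a+j\mu d$ lie in one set
  $a_i+C_i$. Dividing by $j\mu$ and taking the limit gives $d\in C_i$.

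  Next, we claim that
  \begin{equation}\label{eq-local}
    d,d'\in D\quad\text{implies}\quad d+hd'\in D
    \text{ for all large }h\in\N\;.
  \end{equation}
  Take $a\in\rho$. Choose $j$ so large that $a':=a+j\mu d$ is in $\rho$ and
  that each inequality has at $a'$ its eventual truth value along $d$. Then
  $\rho[a',d']$ holds. Along the ray from $a'$ in direction $d'$, the eventual
  truth value of $\ell(u)\geq\alpha$ is given by the sign of $\ell(d')$ if this
  is non-zero, else by the sign of $\ell(d)$ if this is non-zero, and else by
  its truth value at $a$. For large $h$, these are also the eventual truth
  values along the ray from $a$ in direction $d+hd'$. So $\rho[a,d+hd']$ holds.

  We deduce that $C$ is convex. It is a closed cone in which rational points
  are dense, so it suffices to consider a segment with ends $d_0,d_1\in D$. The
  set $T$ of $\theta\in[0,1]$ with $(1-\theta)d_0+\theta d_1\in C$ is a finite
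  union of closed intervals with rational ends. Let $\theta$ be the right end
  of the component of $0$ in $T$, and suppose that $\theta<1$.
  Apply~(\ref{eq-local}) to $d:=d_1$ and to a positive multiple $d'\in\Z^k$ of
  $(1-\theta)d_0+\theta d_1$. This gives points of $T$ that are larger than
  $\theta$ and tend to $\theta$, a contradiction.

  So $C$ is the cone generated by $\bigcup_iP_i$, and $C=\{d\mid Gd\geq0\}$ for
  an integer matrix $G$. This gives (C2). For (C1), choose $b$ with
  $Ga_i+b\geq0$ for all $i$. \qed
\end{proof}


\section{Loop Inference Using Neutral Lattices}\label{sec-lattice}

Throughout this section, $\mathcal{C}$ is a fixed uniform Presburger domain and
$r$ is a rule over $\mathcal{C}$. We assume that $r$ has no local variables.
This is no loss of generality: appending them to the head, and appending as
many fresh variables to the body, does not change the possible lengths of runs.
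``Polynomial'' means polynomial in the size of $r$.

The relation $R$ is defined by a conjunction of formulas $\rho_j(T_ju+c_j)$,
where $T_j$ is an integer matrix and $c_j$ an integer vector. Replacing each
$\rho_j$ by its definition gives a Boolean combination $\phi$ of inequalities
and of congruences modulo $\mu$. If $G_j$ and $b_j$ are given by
Lemma~\ref{lem-cone} for $\rho_j$, we stack the matrices $G_jT_j$ into a matrix
$G$ and the vectors $G_jc_j+b_j$ into a vector $b$. Then (C1) and (C2) hold for
$R$, $G$ and $b$, and all these data are computed in polynomial time.

Let $m\geq1$ be the number of rows of $G$ (we add a zero row if needed). We
write $G(x,x')=Ax+Bx'$. From now on, a subscript $i\in[1,m]$ or
$I\subseteq[1,m]$ on $G$, $A$, $B$ or $b$ selects rows.

\subsection{The Core of a Rule}

The guards of Examples~\ref{ex-one} and~\ref{ex-two} look alike. Yet the first
can be satisfied with an arbitrarily large margin throughout a long run, and
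the second cannot. We start by separating these two kinds of inequalities.

\begin{definition}[Syzygy]
  A \emph{syzygy} of $I\subseteq[1,m]$ is a row vector
  $y(z)=\sum_ky_kz^k\in\Q[z]^I$ such that $y(z)(A_I+zB_I)=0$. It is
  \emph{positive} if each of its entries is a non-zero polynomial with
  coefficients in $\N$.
\end{definition}

Equivalently, $y$ is a syzygy if $\sum_ky_kG_I(x_k,x_{k+1})=0$ for all
sequences $(x_k)$. Along a run, the \emph{slacks}
$s_t:=G_I(x_t,x_{t+1})+b_I$ are non-negative by (C1). For each syzygy $y$ they
satisfy
\begin{equation}\label{eq-slack}
  \sum_ky_ks_{t+k}=y(1)\,b_I
\end{equation}
whenever all the slacks involved are defined.

\begin{lemma}\label{lem-short}
  Every syzygy of $I$ is a finite sum $\sum_jz^ju^{(j)}$, where the $u^{(j)}$
  are syzygies of $I$ of degree at most $m$.
\end{lemma}
\begin{proof}
  Define subspaces of $\Q^I$ by $U_0:=\{w\mid wB_I=0\}$ and
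  \[U_{j+1}:=\{w\mid wB_I+w'A_I=0\text{ for some }w'\in U_j\}\;.\]
  They increase, and they are constant from the first repetition on. So
  $U_j=U_m$ for $j\geq m$. Let $y$ be a syzygy of degree $D>m$. Then
  $y_0A_I=0$ and $y_0\in U_D=U_m$, so there is a syzygy $u$ of degree at most
  $m$ with $u_0=y_0$. The syzygy $(y-u)/z$ has degree less than $D$, and we
  conclude by induction. \qed
\end{proof}

The next lemma is a one-variable form of a local-global principle of
Einsiedler, Mouat and Tuncel~\cite{EMT03}. We give a direct proof.

\begin{lemma}\label{lem-alt}
  Let $I\subseteq[1,m]$ be non-empty. Let the rows of $H(z)$ form a basis of
  the $\Q$-space of syzygies of $I$ of degree at most $m$.
  \begin{enumerate}
  \item Suppose that $H(\lambda)v=0$ for a real $\lambda>0$ and a non-zero real
    vector $v\geq0$, with support $J\subseteq I$. Then for each $N$ there are
    $d_0,\dots,d_N\in\Q^n$ such that, for $0\leq t<N$, the number
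    $G_i(d_t,d_{t+1})$ is positive if $i\in J$ and zero if $i\in I\setminus J$.
  \item If there are no such $\lambda$ and $v$, then $I$ has a positive syzygy.
  \end{enumerate}
\end{lemma}
\begin{proof}
  1. Consider the linear system $G_I(d_t,d_{t+1})=\lambda^tv$ for $0\leq t<N$.
  The linear dependencies between its left-hand sides are spanned by the
  syzygies $y$ of degree less than $N$. By Lemma~\ref{lem-short}, these satisfy
  $\sum_ty_t\lambda^tv=y(\lambda)v=0$. So the system has a real solution. The
  required equations and strict inequalities have rational coefficients, so
  they also have a rational solution.

  2. We first build a syzygy whose entries are positive near $0$ and near
  $\infty$. Order the field $\Q(z)$ by the sign at all large real arguments. A
  non-zero solution $v\geq0$ of $Hv=0$ over this field could be evaluated at a
  large $\lambda$, contrary to the hypothesis. So Gordan's theorem gives $w$
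  with $wH>0$. Multiplying by the square of a common denominator, we get a
  syzygy $y^{\infty}$ with $y^{\infty}(\lambda)>0$ for all large $\lambda$.
  Ordering $\Q(z)$ by the sign at all small positive arguments, we get in the
  same way a syzygy $y^0$ with $y^0(\lambda)>0$ for all small $\lambda>0$. If
  $h$ exceeds the degree of $y^0$, then $\bar{y}:=y^0+z^hy^{\infty}$ has both
  properties.

  For each real $\lambda>0$, Gordan's theorem gives a real row $w$ with
  $wH(\lambda)>0$, and the same $w$ works in a neighborhood of $\lambda$. A
  partition of unity yields a continuous function $w^*$ with
  $w^*(\lambda)H(\lambda)>0$ on $(0,\infty)$. The set of $\lambda$ at which
  some entry of $\bar{y}$ is not positive is a compact subset of $(0,\infty)$.
  Hence there is a continuous function $\chi\geq0$, with compact support in
  $(0,\infty)$, such that $y^*:=\bar{y}+\chi w^*H>0$ on $(0,\infty)$.

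  It remains to approximate $y^*$. Let
  $\theta(\lambda):=\lambda^k/(1+\lambda)^{2k}$, where $k$ exceeds the degrees
  of $\bar{y}$ and $H$. Each entry of $y^*/(\theta\,(1+\|H\|))$ is positive and
  continuous on $(0,\infty)$ and tends to infinity at both ends. So these
  entries are bounded below by some $\varepsilon>0$. As a function of
  $\lambda/(1+\lambda)$, the row $\chi w^*/\theta$ extends continuously to
  $[0,1]$. By the Weierstrass theorem, some row $g$ of rational polynomials
  approximates it within $\varepsilon$ in each entry. Then each entry of
  \[\bar{y}(\lambda)+\theta(\lambda)\,
  g\Big(\frac{\lambda}{1+\lambda}\Big)H(\lambda)\]
  differs from that of $y^*(\lambda)$ by at most
  $\varepsilon\theta(\lambda)\|H(\lambda)\|$, and is therefore positive on
  $(0,\infty)$. Multiplying this row by a large power of $1+z$ gives a syzygy,
  which has non-negative coefficients by P\'olya's theorem. We finally clear
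  denominators. \qed
\end{proof}

\begin{proposition}[Core]\label{prop-core}
  One can compute in polynomial space a set $I\subseteq[1,m]$ such that:
  \begin{itemize}
  \item {\bf(I1)} for each $N$ there are $d_0,\dots,d_N\in\Q^n$ such that, for
    $0\leq t<N$, the number $G_i(d_t,d_{t+1})$ is zero if $i\in I$ and positive
    if $i\notin I$;
  \item {\bf(I2)} $I$ is empty or has a positive syzygy.
  \end{itemize}
\end{proposition}
\begin{proof}
  Start with $I:=[1,m]$, which satisfies (I1) with the zero sequence. While $I$
  is non-empty, compute $H$ and try each non-empty $J\subseteq I$. Whether $J$
  is the support of a vector $v$ as in Lemma~\ref{lem-alt}(1) is an existential
  sentence of polynomial size over the reals. If no $J$ succeeds, then (I2)
  holds. Otherwise, replace $I$ by $I\setminus J$. Property (I1) is preserved:
  add a large multiple of the sequence given by (I1) for $I$ to the sequence
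  given by the lemma. There are at most $m$ rounds. \qed
\end{proof}

In the rest of this section, $I$ denotes this set, the \emph{core} of $r$.

\subsection{Neutral Lattices}

\begin{definition}[Neutral Space]
  The \emph{neutral space} $V\subseteq\Q^n$ of $r$ consists of the middle terms
  $d_0$ of the rational sequences $d_{-n},\dots,d_n$ such that
  $G_I(d_t,d_{t+1})=0$ for $-n\leq t<n$. We also let
  \[W:=\{(d,d')\in V\times V\mid G_I(d,d')=0\}\;.\]
\end{definition}

\begin{lemma}\label{lem-onto}
  Both projections of $W$ are equal to $V$.
\end{lemma}
\begin{proof}
  Call $d'$ a successor of $d$, and $d$ a predecessor of $d'$, if
  $G_I(d,d')=0$. Let $V_j^+$ be the space of vectors that start a chain of $j$
  successors, and let $V_j^-$ be defined likewise with predecessors. Both
  sequences of spaces decrease and are constant from the first repetition on,
  hence from $j=n$ on. Moreover $V=V_n^+\cap V_n^-$. A vector $d\in V$ lies in
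  $V_{n+1}^+$, so it has a successor in $V_n^+$. This successor lies in
  $V_{n+1}^-=V_n^-$, hence in $V$. The other projection is symmetric. \qed
\end{proof}

Given $I$, linear algebra provides the following objects in polynomial time.
\begin{itemize}
\item An integer matrix $E$ whose $e$ columns form a basis of $V$.
\item A rational $e\times e$ matrix $F$ such that $(Ev,EFv)\in W$ for all
  $v\in\Q^e$, and an integer $\eta\geq1$ such that $\eta F$ has integer
  entries. The matrix $F$ exists by Lemma~\ref{lem-onto}.
\item An integer matrix $K$ with independent rows and with kernel $V$. It has
  no rows if $V=\Q^n$, as happens when $I$ is empty.
\item Rational matrices $\Lambda_j$ such that, for every sequence $(x_t)$,
  \begin{equation}\label{eq-K}
    Kx_t=\sum_{-n\leq j<n}\Lambda_j\,G_I(x_{t+j},x_{t+j+1})\;.
  \end{equation}
  They exist because, by the definition of $V$, the left-hand side vanishes
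  whenever all the forms on the right do.
\end{itemize}

\begin{definition}[Neutral Lattice]
  The \emph{neutral lattice} of $r$, for these choices, is
  $L:=\mu\,\eta^e\,E\,\Z^e\subseteq V\cap\Z^n$. A \emph{run modulo $L$} of
  length $N\geq1$ is a sequence of transitions $(x_t,x_t')\in R$, for
  $0\leq t<N$, such that $x_t'-x_{t+1}\in L$ for $0\leq t<N-1$.
\end{definition}

\begin{example}[Examples~\ref{ex-one} and~\ref{ex-two} continued]
  The core of $r_1$ consists of the two inequalities that form the equation
  $2Y=3X$. So $V=\Q$, and with $E=1$, $F=3/2$, $\eta=2$ we get $L=2\Z$. The
  core of $r_2$ also contains the guard, and $V=L=\{0\}$.
\end{example}

The following result explains the word ``neutral''. A jump by an element of $L$
between two steps can always be repaired, at the price of moving the whole
sequence along $V$.

\begin{theorem}[Lifting]\label{thm-lifting}
  Let $r$ be a rule without local variables over a uniform Presburger domain.
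  For each run $(x_t,x_t')_{0\leq t<N}$ modulo $L$, there is a run
  $\hat{x}_0,\dots,\hat{x}_N$ such that
  $(\hat{x}_t,\hat{x}_{t+1})-(x_t,x_t')\in W$ for $0\leq t<N$.
\end{theorem}
\begin{proof}
  \emph{Step 1: closing the jumps.} We find pairs
  $(a_t,a_t')\in W\cap\mu\Z^{2n}$, for $0\leq t<N$, such that
  \begin{equation}\label{eq-close}
    x_t'+a_t'=x_{t+1}+a_{t+1}\qquad(0\leq t<N-1)\;.
  \end{equation}
  If $e=0$, zero pairs will do. Otherwise, write
  $x_t'-x_{t+1}=\mu\eta^eEg_t$ with $g_t\in\Z^e$. We take
  $a_t:=\mu\eta Ev_t$ and $a_t':=\mu\eta EFv_t$ for vectors $v_t\in\Z^e$ to be
  found. Let $\sigma$ be the shift on sequences, $(\sigma v)_t=v_{t+1}$, and
  let $P(z):=\eta z\,\mathrm{Id}-\eta F$, a matrix over $\Z[z]$.
  Then~(\ref{eq-close}) amounts to $(P(\sigma)v)_t=\eta^eg_t$ for
  $0\leq t<N-1$.

  The leading coefficient of $\det P$ is $\eta^e$. So $\det P=\kappa f$, where
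  $\kappa$ divides $\eta^e$ and the coefficients of $f\in\Z[z]$ have greatest
  common divisor $1$. Modulo any prime, $f$ is non-zero, so the polynomials
  $f,zf,z^2f,\dots$ are linearly independent. An integer matrix whose rows are
  independent modulo every prime defines a surjective map on integer vectors.
  Therefore, working in each of the $e$ coordinates separately, we find an
  integer sequence $w$ with $(f(\sigma)w)_t=(\eta^e/\kappa)g_t$ for
  $0\leq t<N-1$. Let $P^*$ be the adjugate of $P$ and let $v:=P^*(\sigma)w$.
  Then $P(\sigma)v=\kappa f(\sigma)w$, as required.

  The corrected pairs $(x_t+a_t,x_t'+a_t')$ fit together, but they need not be
  transitions. The next two steps remedy this.

  \emph{Step 2: a generic direction.} Let $\mathcal{W}$ be the space of
  rational sequences $d_0,\dots,d_N$ whose consecutive pairs are all in $W$.
  Apply (I1) with length $N+2n$ and delete $n$ terms at each end. This shows
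  that the conditions $G_i(d_t,d_{t+1})>0$, for $i\notin I$ and $0\leq t<N$,
  define a non-empty open subset of $\mathcal{W}$. Let $\ell$ be the linear
  form of an inequality of $\phi$, and suppose that $\ell$ is not identically
  zero on $W$. By Lemma~\ref{lem-onto}, any element of $W$ can be placed at any
  position $t$ and extended to an element of $\mathcal{W}$. So the equation
  $\ell(d_t,d_{t+1})=0$ defines a proper subspace of $\mathcal{W}$. Choose a
  point of the open subset outside these finitely many subspaces, and clear
  denominators. We get an integer sequence $d\in\mathcal{W}$ such that, for
  each $t$, we have $G(d_t,d_{t+1})\geq0$, and $\ell(d_t,d_{t+1})\neq0$ for
  every such $\ell$.

  \emph{Step 3: restoring the constraint.} Fix $t$ and compare the points
  \[u_j:=(x_t,x_t')+j\mu\,(d_t,d_{t+1})\qquad\text{and}\qquad
  \hat{u}_j:=u_j+(a_t,a_t')\;.\]
  By (C2), $u_j\in R$ for all large $j$. The two points satisfy the same
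  congruences of $\phi$, as $(a_t,a_t')\in\mu\Z^{2n}$. A form $\ell$ that is
  zero on $W$ takes the same value at both. Any other form of an inequality of
  $\phi$ tends to $+\infty$ at both, or to $-\infty$ at both, as $j$ grows.
  Hence $\hat{u}_j\in R$ for all large $j$.

  Choose $j$ large enough for every $t$. Let $\hat{x}_t:=x_t+a_t+j\mu d_t$ for
  $t<N$, and $\hat{x}_N:=x_{N-1}'+a_{N-1}'+j\mu d_N$. By~(\ref{eq-close}), this
  is the required run. \qed
\end{proof}

\subsection{A Correct and Complete Criterion}

\begin{lemma}\label{lem-rep}
  Let $\beta\geq2$. Each $x\in\Z^n$ with $\|Kx\|\leq\beta$ is congruent modulo
  $L$ to a vector whose size is polynomial in the size of $r$ and in
  $\log\beta$. In particular, such vectors $x$ fall into finitely many classes
  modulo $L$.
\end{lemma}
\begin{proof}
  Let $K^+$ be a rational right inverse of $K$ of polynomial size. Then
  $x=K^+Kx+Ev$ for some $v\in\Q^e$. Subtracting an element of $L$ brings all
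  the entries of $v$ into the interval $[0,\mu\eta^e)$. \qed
\end{proof}

\begin{theorem}[Criterion]\label{thm-criterion}
  Let $r$ be a rule without local variables over a uniform Presburger domain,
  and let $L$ be its neutral lattice.
  \begin{enumerate}
  \item If a run $x_0,\dots,x_N$ satisfies $x_k-x_j\in L$ for some $j<k$, then
    the query $\query{p(\tilde{X})}{K\tilde{X}=Kx_0}$ loops with respect to
    $\{r\}$.
  \item Every sufficiently long run satisfies $x_k-x_j\in L$ for some $j<k$.
  \end{enumerate}
  Hence $r$ has a looping query if and only if it has a run $x_0,\dots,x_k$
  with $k\geq1$ and $x_k-x_0\in L$.
\end{theorem}
\begin{proof}
  1. Follow the run up to $x_k$, then repeat its transitions from $x_j$ to
  $x_k$. This gives runs modulo $L$ of every length, all starting at $x_0$. By
  Theorem~\ref{thm-lifting}, there are runs of every length that start in
  $x_0+V$. We conclude by Lemma~\ref{lem-runs}.

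  2. If $I$ is empty, then $L$ has finite index in $\Z^n$ and the claim is
  clear. Otherwise, let $y$ be a positive syzygy of $I$, of degree $D$, and
  consider a run of length $N$. All the terms of the sum in~(\ref{eq-slack})
  are non-negative, and each entry of $y$ has a coefficient that is at least
  $1$. So each entry of $s_t$ is at most $y(1)b_I$ for $D\leq t<N-D$.
  By~(\ref{eq-K}), for $D+n\leq t\leq N-D-n$, the norm $\|Kx_t\|$ is bounded by
  a constant that depends on $r$ only. By Lemma~\ref{lem-rep}, two of these
  vectors $x_t$ are congruent modulo $L$ when $N$ is large. \qed
\end{proof}

\begin{example}
  The rule $r_1$ has the run $4,6$, and $6-4\in2\Z$. This one transition proves
  that $r_1$ has a looping query.

  One cannot replace $L$ by $V\cap\Z^n$. Consider the rule
  \[p(X_1,X_2)\leftarrow 2Y_1=2X_1+X_2\land Y_2=X_2+1\diamond p(Y_1,Y_2)\;.\]
  Its neutral space is $\Q^2$ and it has a transition from $(0,0)$ to $(0,1)$.
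  But it has no run of length $2$, as $X_2$ must be even. With $E$ the identity
  and $\eta=2$, its neutral lattice is $4\Z^2$.
\end{example}

\subsection{Testing the Criterion in Polynomial Space}

The bound in the proof above depends on a positive syzygy, whose size we have
not controlled. However, once the slacks are known to be bounded, a short
syzygy with coefficients of both signs is enough to estimate them.

\begin{lemma}\label{lem-small}
  Given $I$, one can compute in polynomial time a number $\beta$ such that
  every run $x_0,\dots,x_k$ with $k\geq1$ and $x_k-x_0\in L$ satisfies
  $\|Kx_t\|\leq\beta$ for all $t$.
\end{lemma}
\begin{proof}
  We may assume that $I$ is not empty. Decompose a positive syzygy as in
  Lemma~\ref{lem-short}. The sum of the $u^{(j)}$ is a syzygy $u$ of degree at
  most $m$ such that every entry of $u(1)$ is at least $1$. These conditions on
  $u$ form a linear program of polynomial size, so we can compute such a
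  $u=\sum_{j=0}^mu_jz^j$ in polynomial time. Let
  \[\gamma:=u(1)b_I\;,\qquad M:=\sum_j\|u_j\|\geq1\;,\qquad
  \varepsilon:=\frac{1}{4mM}\;.\]

  Repeat the $k$ transitions of the run periodically in both directions. This
  defines periodic sequences $s_t\geq0$ and $Kx_t$ indexed by $\Z$; note that
  $Kx_k=Kx_0$. Every finite stretch of this sequence of transitions is a run
  modulo $L$. By Theorem~\ref{thm-lifting}, it lifts to a run with the same
  values of $s_t$ and $Kx_t$, since $G_I$ vanishes on $W$ and $K$ on $V$. Hence
  (\ref{eq-slack}) and~(\ref{eq-K}) give, for all $t\in\Z$,
  \begin{equation}\label{eq-periodic}
    \sum_{j=0}^mu_js_{t+j}=\gamma\qquad\text{and}\qquad
    Kx_t=\sum_{-n\leq j<n}\Lambda_j(s_{t+j}-b_I)\;.
  \end{equation}

  Fix $t_0$ and let $\omega_t:=\exp(-\varepsilon|t-t_0|)$. Multiply the first
  identity by $\omega_t$ and sum over $t\in\Z$. The sums converge absolutely
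  because $(s_t)$ is periodic, and we get
  \[\sum_t\Big(\sum_{j=0}^m\omega_{t-j}u_j\Big)s_t=\gamma\sum_t\omega_t\;.\]
  For $0\leq j\leq m$ we have
  $|\omega_{t-j}-\omega_t|\leq(\exp(\varepsilon m)-1)\,\omega_t
  \leq2\varepsilon m\,\omega_t$. So each entry of $\sum_j\omega_{t-j}u_j$ is at
  least $(1-2\varepsilon mM)\,\omega_t=\omega_t/2$. Moreover
  $\sum_t\omega_t\leq1+2/\varepsilon$. As all the slacks are non-negative and
  $\omega_{t_0}=1$, we obtain
  \[\|s_{t_0}\|\leq2\,|\gamma|\,(1+8mM)\;.\]
  This holds for every $t_0$, and the second identity of~(\ref{eq-periodic})
  now gives $\beta$. \qed
\end{proof}

\begin{proposition}\label{prop-upper}
  If $\mathcal{C}$ is a uniform Presburger domain, then $\Loop{\mathcal{C}}$ is
  in PSPACE.
\end{proposition}
\begin{proof}
  Compute $I$, $L$ and $\beta$. Consider the graph whose vertices are the
  integer vectors within the size bound of Lemma~\ref{lem-rep} for $\beta$. It
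  has an edge from $\xi$ to $\xi'$ if some $(x,x')\in R$ satisfies $x-\xi\in L$
  and $x'-\xi'\in L$. Vertices have polynomial size, and the existence of an
  edge is an existential Presburger sentence of polynomial size.

  A cycle of this graph gives runs modulo $L$ of every length, hence a looping
  query by Theorem~\ref{thm-lifting} and Lemma~\ref{lem-runs}. Conversely, if
  $r$ has a looping query, then Theorem~\ref{thm-criterion} and
  Lemmas~\ref{lem-small} and~\ref{lem-rep} give a cycle. A cycle can be guessed
  one vertex at a time in polynomial space, and Savitch's theorem applies. \qed
\end{proof}


\section{Lower Bounds}\label{sec-lower}

\subsection{Linear Constraints}

The first bound is a standard simulation, of the kind used by
Orlin~\cite{Orlin85} for periodic problems.

\begin{proposition}\label{prop-hard}
  $\Loop{\Zlin}$ is PSPACE-hard, and so is $\Loop{\mathcal{C}}$ for every
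  Presburger domain $\mathcal{C}$.
\end{proposition}
\begin{proof}
  Take a deterministic machine that decides a PSPACE-complete language, and an
  input. The machine uses polynomial space and halts in fewer than $2^h$ steps,
  with $h$ polynomial. We let halting configurations repeat. The arguments of
  $p$ are bits that encode a configuration and an $h$-bit counter. If the
  counter is below $2^h-1$, the rule performs one step of the machine and
  increments the counter. If the counter equals $2^h-1$ and the configuration
  is accepting, the rule restores the initial configuration and sets the
  counter to $0$. Otherwise it fails.

  This is described by a Boolean circuit of polynomial size. On variables
  constrained to lie between $0$ and $1$, negation is $Z=1-X$, and conjunction
  is $Z\leq X\land Z\leq Y\land X+Y-1\leq Z$. If the input is accepted, there
  is an infinite run. If not, a run contains at most one reset, so its length
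  is less than $2^{h+1}$. \qed
\end{proof}

\subsection{Two Rules, or One Non-Uniform Relation}

\begin{proposition}\label{prop-undec}
  \begin{enumerate}
  \item It is undecidable whether a program that consists of two binary rules
    over $\Zlin$ has a looping query.
  \item If a Presburger domain $\mathcal{C}$ is not uniform, then
    $\Loop{\mathcal{C}}$ is undecidable.
  \end{enumerate}
\end{proposition}
\begin{proof}
  We reduce from immortality. By compactness, a Turing machine is immortal if
  and only if it has computations of every finite length. A finite computation
  reads finitely many cells, so it can be run on a tape that is blank almost
  everywhere.

  Let the tape alphabet be $\{0,\dots,g-1\}$, with $g\geq2$ and blank $0$, and
  let the states be natural numbers. We encode a configuration by natural
  numbers $(Q,T_1,T_2)$. Here $Q$ is the state, the base-$g$ digits of $T_1$
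  list the cells to the left of the head, and those of $T_2$ list the scanned
  cell and the cells to its right. The nearest cell is the least significant
  digit. An instruction is a tuple $\iota_i$ made of a state, the symbol read,
  the new state, the symbol written, and the move ($0$ for right, $1$ for
  left). Let $c_0$ be the conjunction of
  \begin{gather*}
    \textstyle\bigwedge_iJ_i\geq0\;,\qquad\sum_iJ_i=1\;,\qquad
    (Q,S,Q',S',D)=\sum_iJ_i\,\iota_i\;,\\
    T_1=gZ_1+C\;,\quad T_2=gZ_2+S\;,\quad0\leq C\leq g-1\;,\quad
    Z_1\geq0\;,\quad Z_2\geq0\;.
  \end{gather*}
  It selects the instruction that applies. The tape is updated by
  \begin{align*}
    c_{\mathit{right}}&:=\;T_1'=gT_1+S'\;\land\;T_2'=Z_2\;,\\
    c_{\mathit{left}}&:=\;T_1'=Z_1\;\land\;T_2'=g^2Z_2+gS'+C\;.
  \end{align*}

  1. Take two rules with head $p(Q,T_1,T_2)$ and body $p(Q',T_1',T_2')$, with
  the constraints $c_0\land D=0\land c_{\mathit{right}}$ and
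  $c_0\land D=1\land c_{\mathit{left}}$. Their transitions are exactly the
  steps of the machine. By K\"onig's lemma, some query loops if and only if the
  most general query has derivations of every length, that is, if and only if
  the machine is immortal.

  2. Let $\rho$ be a non-uniform relation of $\mathcal{C}$. By
  Lemma~\ref{lem-ray}, there are $a_0,a_1\in\rho$ and $d$ such that
  $\rho[a_1,d]$ holds and $\rho[a_0,d]$ does not. Let $d^*$ be a large enough
  positive multiple of $\mu d$. Then $a_1+jd^*\in\rho$ and
  $a_0+jd^*\notin\rho$ for all $j\geq1$. Consider the constraint
  \[\mathit{sw}(D,U):=\;U\geq0\;\land\;\rho\big(a_0+D(a_1-a_0)+Ud^*\big)\;.\]
  The arguments of $\rho$ are affine terms, as $a_0$, $a_1$ and $d^*$ are
  constants. This constraint means $U=0$ when $D=0$, and $U\geq0$ when $D=1$.
  So, with fresh local variables $U$ and $U'$, the constraint
  \[t-t'=U-U'\;\land\;\mathit{sw}(D,U)\;\land\;\mathit{sw}(D,U')\]
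  imposes $t=t'$ when $D=0$ and nothing when $D=1$. Rewrite the two equations
  of $c_{\mathit{right}}$ in this way, and those of $c_{\mathit{left}}$
  likewise with $1-D$ in place of $D$. Their conjunction with $c_0$ defines a
  single rule over $\mathcal{C}$ whose transitions are the steps of the
  machine. We conclude by Lemma~\ref{lem-runs}. \qed
\end{proof}

This completes the proof of Theorem~\ref{thm-main}.


\section{Connections with Earlier Results}\label{sec-earlier}

The criterion of~\cite{PM05} uses a filter $(\tau,\delta)$, where $\tau$ is a
set of argument positions and $\delta$ describes a non-empty set of values for
them. It applies when the filter is derivation neutral, the body of the rule is
more general than the head outside $\tau$, and the body satisfies $\delta$ on
$\tau$. Over the integers, unfolding does not make this criterion complete.

\begin{example}[Example~\ref{ex-one} continued]
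  The $k$-fold unfolding of $r_1$, for $k\geq1$, has a constraint equivalent to
  $X\geq1\land2^kY=3^kX$. If $\tau$ is empty, the criterion requires every
  positive multiple of $2^k$ to be a multiple of $3^k$, which is false. If
  $\tau$ contains the only position, derivation neutrality requires every value
  allowed by $\delta$ to have a successor allowed by $\delta$. This would give
  an infinite run, and there is none. So no filter applies to any of these
  unfoldings, whereas Theorem~\ref{thm-criterion} needs one transition.
\end{example}

In the language of linear-constraint loops, Theorem~\ref{thm-main} has the
following consequence. It removes the restrictions to deterministic updates and
to eigenvalues in $\{-1,0,1\}$ from the integer result of~\cite{FGGL26}.

\begin{corollary}[Constant Runtime]
  Given integer matrices $A$, $B$ and an integer vector $b$, it is
  PSPACE-complete to decide whether the integer runs of the loop
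  $Ax+Bx'+b\geq0$, from arbitrary initial states, have bounded length. When
  they do, their maximal length is computable.
\end{corollary}
\begin{proof}
  After local variables are turned into arguments, this is the complement of
  $\Loop{\Zlin}$. For the second claim, test the existence of a run of length
  $N$ for $N=1,2,\dots$ until the test fails. \qed
\end{proof}

This is consistent with the undecidability of termination over the
integers~\cite{Und1,Und2}. The runs built in Theorem~\ref{thm-lifting} start at
points that depend on their length, and they need not extend to an infinite
run. Over the rationals, bounded termination was linked to multiphase ranking
functions by Ben-Amram, Dom\'enech and Genaim~\cite{BDG19}; see~\cite{MLRF26}
for recent progress on such functions. As Example~\ref{ex-two} shows, the
rational relaxation does not determine the answer over the integers.

Two further ingredients have precedents. The combination of approximation with
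P\'olya's theorem in Lemma~\ref{lem-alt} follows~\cite{EMT03}, and related
principles were used in decision procedures by Dong~\cite{Dong23}. Uniformity
is close to the requirement of common recession directions in the theory of
mixed-integer representability of Jeroslow and Lowe~\cite{JL84}, although it
also admits relations such as $\neq$. Its role here resembles that of essential
convexity in the classification of constraint satisfaction problems over the
reals by Bodirsky, Jonsson and von Oertzen~\cite{BJO12}.


\section{Conclusion}

For one binary rule over linear integer arithmetic, the existence of a looping
query is PSPACE-complete, and it is always witnessed by a finite run that
closes up modulo a computable lattice. Among the extensions of this domain by
finitely many Presburger relations, the same holds for the uniform ones, and no
algorithm exists for the others. This settles, for these domains, when a
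complete loop test for one rule is possible.

Our criterion produces looping queries that leave the neutral directions free.
It does not decide whether an arbitrary given query loops. We have also not
given an explicit bound on the length of derivations when no query loops; this
would follow from a quantitative version of Lemma~\ref{lem-alt}. Finally, our
classification does not cover integer domains that lack the order or addition.


\begin{thebibliography}{99}

\bibitem{BDG19}
A.~M. Ben-Amram, J.~J. Dom\'enech, and S.~Genaim.
Multiphase-linear ranking functions and their relation to recurrent sets.
In \emph{Proc. SAS}, 2019.

\bibitem{BGOW25}
A.~M. Ben-Amram, S.~Genaim, J.~Ouaknine, and J.~Worrell.
Termination analysis of linear-constraint programs.
arXiv:2509.06752.

\bibitem{BJO12}
M.~Bodirsky, P.~Jonsson, and T.~von Oertzen.
Essential convexity and complexity of semi-algebraic constraints.
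\emph{Logical Methods in Computer Science}, 8(4), 2012.

\bibitem{Canny88}
J.~Canny.
Some algebraic and geometric computations in PSPACE.
In \emph{Proc. STOC}, 1988.

\bibitem{CT99}
M.~Codish and C.~Taboch.
A semantic basis for the termination analysis of logic programs.
\emph{Journal of Logic Programming}, 41(1), 1999.

\bibitem{Dong23}
R.~Dong.
Solving homogeneous linear equations over polynomial semirings.
In \emph{Proc. STACS}, 2023.

\bibitem{EMT03}
M.~Einsiedler, R.~Mouat, and S.~Tuncel.
When does a submodule of $(\mathbb{R}[x_1,\dots,x_k])^n$ contain a positive
element?
\emph{Monatshefte f\"ur Mathematik}, 140, 2003.

\bibitem{FGGL26}
F.~Frohn, J.~Giesl, P.~Giesl, and N.~Lommen.
On deciding constant runtime of linear loops.
arXiv:2601.08492.

\bibitem{GS66}
S.~Ginsburg and E.~H. Spanier.
Semigroups, Presburger formulas, and languages.
\emph{Pacific Journal of Mathematics}, 16(2), 1966.

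\bibitem{Haase18}
C.~Haase.
A survival guide to Presburger arithmetic.
\emph{ACM SIGLOG News}, 5(3), 2018.

\bibitem{HLP52}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}, second edition.
Cambridge University Press, 1952.

\bibitem{Hooper66}
P.~K. Hooper.
The undecidability of the Turing machine immortality problem.
\emph{Journal of Symbolic Logic}, 31(2), 1966.

\bibitem{JL84}
R.~G. Jeroslow and J.~K. Lowe.
Modelling with integer variables.
\emph{Mathematical Programming Studies}, 22, 1984.

\bibitem{KOW26}
T.~Karimov, J.~Ouaknine, and J.~Worrell.
Termination is decidable for linear constraint loops over the reals.
arXiv:2612.11770.

\bibitem{Orlin85}
J.~B. Orlin.
The complexity of dynamic/periodic languages and optimization problems.
Report OS-R8505, CWI, Amsterdam, 1985.

\bibitem{PM05}
E.~Payet and F.~Mesnard.
An improved non-termination criterion for binary constraint logic programs.
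arXiv:cs/0508106, 2005.

\bibitem{PM09}
E.~Payet and F.~Mesnard.
A non-termination criterion for binary constraint logic programs.
\emph{Theory and Practice of Logic Programming}, 9(2), 2009.
arXiv:0807.3451.

\bibitem{Sch86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem{MLRF26}
\emph{Deciding the existence of multiphase-linear ranking functions for affine
loops}.
arXiv:2612.22710.

\bibitem{Und1}
\emph{On the termination of linear constraint loops}.
arXiv:2612.20477.

\bibitem{Und2}
\emph{Termination is undecidable for linear constraint loops over the
integers}.
arXiv:2612.41275.

\end{thebibliography}

\end{document}
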